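# How Many Players May Move at Once? Learning in Interdependent Security and Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best-response play in finite supermodular games with totally ordered actions, when each of $n$ players revises independently with probability $\alpha$ per round. Suppose each player has polynomially many actions and the undirected interaction graph has maximum degree $d$. If $\alpha(d+1)\le c/\log n$ for a small enough constant $c$, then play reaches a pure Nash equilibrium from every start in expected time polynomial in $n$ and $1/\alpha$. If $\alpha d/\log n\to\infty$, the time can be superpolynomial. For two-action supermodular games, which include all interdependent security games, we also prove polynomial convergence on every graph when $\alpha\le n^{-2/3}$.

## 1 Introduction

An airline deciding whether to screen its baggage looks at what its partners are doing, since screening is worth little if unscreened bags keep arriving by transfer. Its partners, however, may be deciding at the same moment. One carrier can adopt screening because a second has it, just as the second drops it because the first does not. Does a large population making such overlapping decisions settle down, and how soon?

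Kunreuther and Heal [9] modeled these incentives as *interdependent security (IDS)* games, and Kearns and Ortiz [7] began their computational study. They showed that one pure Nash equilibrium (NE) is easy to find, but that extending a partial assignment to one is NP-complete. For their airline model they turned to learning. All carriers adjusted simultaneously by small gradient steps, and the simulations reliably ended at a pure NE. No convergence theorem accompanied the experiment.

The structural feature of IDS games is that they are *supermodular*: higher actions by others encourage higher actions. In such games, best responses converge monotonically from the lowest or highest profile [15], and adaptive play is eventually confined between the extreme equilibria [11]. When actions are finite and totally ordered, some improvement path leads from every profile to a NE [6, 8]. With two actions, a fixed schedule of $O(n^3)$ single moves suffices [1]. But players who revise at random may be exponentially unlikely to follow such a path. Rates are known in special models, such as a common monotone rule applied to randomly sampled peers [12]. If everyone moves in every round, deciding convergence is PSPACE-complete, even for majority rule [4].

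We consider the standard model between these extremes, *best response with inertia* [17], in which each player revises with probability $\alpha$ per round. For finite supermodular games with totally ordered action sets of polynomial size, and an interaction graph of maximum degree $d$, we prove the following.

- If $\alpha(d+1)\le c/\log n$, play reaches a pure NE from every start in expected time polynomial in $n$ and $1/\alpha$ (Theorem 4). At bounded degree, order $n/\log n$ players may therefore revise at once.
- This threshold is correct up to logarithmic factors. If $\alpha d/\log n\to\infty$, some games need superpolynomial time (Theorem 7).
- With two actions, convergence is polynomial on *every* graph when $\alpha\le n^{-2/3}$ (Theorem 6).
- For every constant $\alpha$, some IDS games of constant degree, depending on $\alpha$, need time $e^{\Omega(n)}$ (Theorem 8).

The upper bounds assume no potential function, symmetry, contraction or uniqueness of equilibrium. Nor do they work by making collisions unlikely. On a connected bounded-degree graph, Theorem 4 allows order $n/\log^2 n$ pairs of neighbors to revise together in a typical round.

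The main idea is that the order in which neighbors revise does not reveal how many rounds have passed. We show this by constructing schedules with a *fractional* number of rounds. An extra round of upward moves can then be hidden inside an ordinary history, and monotonicity implies that such a round has almost nothing left to change.

## 2 Definitions

There are $n\ge2$ players. Player $i$ has action set $\{0,\dots,m_i\}$, or the interval $[0,m_i]$ where we say so. Let $H=\sum_i m_i\ge 1$ and $\|x\|=\sum_i x_i$. Profiles are ordered coordinatewise.

A *response map* is a map $f$ from profiles to profiles such that $x\le y$ implies $f(x)\le f(y)$. In a finite supermodular game the largest best responses form a response map [15], and its fixed points are pure NE.

In an IDS game, action 1 means investing at cost $C_i$. Player $i$ has loss $L_i$ and direct risk $p_i$, and faces transfer risk $q_{ji}$ from player $j$. Investing changes her expected cost by

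$$\Delta_i(x)=C_i-p_iL_i\prod_{j\ne i}\bigl(1-(1-x_j)q_{ji}\bigr).$$

This is nonincreasing in $x$, so "invest exactly when $\Delta_i(x)\le0$" is a response map.

An *interaction graph* is an undirected graph on the players such that $f_i$ depends only on the actions in $N[i]$, the set consisting of $i$ and her neighbors.

Play starts at an arbitrary profile $X_0$. In each round, independently of everything else, player $i$ replaces her action by $f_i(X_t)$ with probability $\alpha_i>0$. Otherwise she keeps it. Let $\tau$ be the first time with $f(X_t)=X_t$, and put

$$\alpha=\min_i\alpha_i,\qquad \kappa=\max_i\sum_{j\in N[i]}\alpha_j .$$

With a common probability $\alpha$ and maximum degree $d$, we have $\kappa=\alpha(d+1)$.

It helps to give each player two independent coins per round, each succeeding with probability $\alpha_i$. One permits an upward move and the other a downward move. Let $U$ and $D$ be the sets of players whose up and down coins succeed. The next profile is $\Phi(x;U,D)$, where

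$$\Phi(x;U,D)_i=\begin{cases} f_i(x) & i\in U\cap D,\\ \max(x_i,f_i(x)) & i\in U\setminus D,\\ \min(x_i,f_i(x)) & i\in D\setminus U,\\ x_i&\text{otherwise.}\end{cases}$$

At any profile at most one of a player's coins matters, so this is the same Markov chain. The map $\Phi$ is nondecreasing in $x$ and in $U$. We write $d_{TV}$ for total variation distance.

## 3 Convergence

Both upper bounds start from the fact that giving upward permissions earlier can only raise the outcome, provided they do not catch up with a neighbor's upward permission.

**Lemma 1** *(Exchange Lemma) Let $S,U,V,D,D'$ be sets of players such that $S\cap V=\emptyset$ and $N[i]\cap U=\emptyset$ for all $i\in S$. Then*

$$\Phi\bigl(\Phi(x;U\cup S,D);V,D'\bigr)\ \ge\ \Phi\bigl(\Phi(x;U,D);V\cup S,D'\bigr).$$

*Proof.* Let $y=\Phi(x;U,D)$ and $y'=\Phi(x;U\cup S,D)$, so that $y\le y'$. For $i\notin S$, the two sides apply the same monotone function to $y'$ and $y$.

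For $i\in S$, we have $y\le x$ on $N[i]$, so $f_i(y)\le f_i(x)\le y'_i$. If $i\notin D'$, the claim is $y'_i\ge\max(y_i,f_i(y))$. If $i\in D'$, it is $\min(y'_i,f_i(y'))\ge f_i(y)$. Both hold. ∎

### 3.1 Graphical Games

We record the order of upward permissions using the heaps of Cartier and Foata [2] and Viennot [16].

A *piece* is a nonempty connected set of players. Two pieces *touch* if they intersect or are joined by an edge. A *heap* is a finite word of pieces, considered up to exchanging consecutive pieces that do not touch. Heaps multiply by concatenation. The occurrences of pieces in a heap are partially ordered by the transitive closure of "comes earlier and touches."

A *schedule* of length $T$ is a sequence $(U_1,\dots,U_T)$ of sets of players. Its heap lists the connected components of $U_1$, then those of $U_2$, and so on. Schedules of length $T$ with heap $h$ correspond exactly to *timings* of $h$, which are the strictly increasing maps from its partial order to $\{1,\dots,T\}$. Indeed, pieces given the same time do not touch, so they are the components of their union.

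Let $\Omega_h(T)$ be the number of timings, and let $P_T$ be the law of the heap generated by $T$ rounds of up coins. Assume all $\alpha_i<1$, and put $z_i=\alpha_i/(1-\alpha_i)$. Let $w(h)$ be the product of $z_i$ over all occurrences of players in $h$. Every schedule with heap $h$ has probability $w(h)\prod_i(1-\alpha_i)^T$. Hence

$$P_T(h)\propto w(h)\,\Omega_h(T),$$

and the timing is uniform given the heap.

The next lemma reduces convergence to a question about schedules alone. It uses the FKG inequality [5]: under the uniform law on a finite distributive lattice, two nonincreasing functions have nonnegative covariance. Applying this inequality to order-preserving maps is a technique of Shepp [13]; see also [3].

**Lemma 2** *(Comparison Lemma) For finite or interval action sets, every start, and every $T$,*

$$\mathbb E\sum_i\alpha_i\,\bigl|f_i(X_T)-X_{T,i}\bigr|\ \le\ 2H\,d_{TV}(P_T,P_{T+1}).$$

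*Proof.* Draw $D_1,\dots,D_T$ as usual and set $D_{T+1}=\emptyset$. For an up schedule of length $T+1$, let $F\in[0,H]$ be the total action after round $T+1$, averaged over the down sets.

For a fixed heap, $F$ is nonincreasing in the timing. To see this, take distinct timings $t\le t'$, and a minimal piece $S$ with $t(S)<t'(S)$. Lowering $t'(S)$ by one gives another timing, since every predecessor $S_0$ has $t'(S_0)=t(S_0)<t(S)$. In particular, $S$ touches no other piece in its new round. By Lemma 1 and the monotonicity of later rounds, $F$ does not decrease. Repeating this step reaches $t$.

The timings of $h$ into $\{1,\dots,T+1\}$ form a distributive lattice under pointwise minimum and maximum. Let $\varphi(h)$ be the mean of $F$ on this lattice. The timings that avoid $T+1$ form a down-set, so by FKG their mean is at least $\varphi(h)$. For these timings the last round does nothing. Therefore

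$$\mathbb E\|X_T\|\ \ge\ \sum_hP_T(h)\varphi(h)\ \ge\ \sum_hP_{T+1}(h)\varphi(h)-H\,d_{TV}(P_T,P_{T+1}).$$

The last sum is the expected total action after $T$ ordinary rounds and one round of upward moves. It equals

$$\mathbb E\|X_T\|+\mathbb E\sum_i\alpha_i\bigl(f_i(X_T)-X_{T,i}\bigr)^+.$$

This bounds the positive parts. Reversing the order of every action set bounds the negative parts. ∎

To compare $P_T$ with $P_{T+1}$, we cut time into $M$ short blocks and lengthen each by $1/M$ of a round. Within a short block the revisions form small clusters, and for small clusters a fractional duration defines a genuine probability distribution.

**Lemma 3** *(Fractional Round Lemma) For $0<\epsilon\le1$, put*

$$K=\lceil3\log_2(n/\epsilon)\rceil+5,\qquad M=\lceil(n/\epsilon)^2\rceil,\qquad T=2KM. \tag{1}$$

*If $\kappa K\le1/70$, then $d_{TV}(P_T,P_{T+1})\le\epsilon/2$.*

*Proof.* For laws $Q,Q'$ on heaps, let $Q*Q'$ be the law of the product of independent samples. Convolution on either side does not increase total variation distance, and $P_s*P_t=P_{s+t}$.

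**Step 1: fractional durations.** Let $e_r(h)\ge0$ count the timings of $h$ that map *onto* $\{1,\dots,r\}$. Then

$$\Omega_h(t)=\sum_r e_r(h)\binom tr .$$

This is Stanley's strict order polynomial [14], and it defines $\Omega_h(t)$ for real $t$. Cutting a schedule in two gives

$$\Omega_h(s+t)=\sum_{ab=h}\Omega_a(s)\,\Omega_b(t) \tag{2}$$

for nonnegative integers $s,t$. Both sides are polynomials, so (2) holds for all real $s,t$.

The players occurring in $h$ induce a subgraph of the interaction graph. Grouping the pieces by the connected components of this subgraph gives the *components* of $h$. There are at most $n$ of them, they commute, and both $w$ and $\Omega$ are multiplicative over them. Call $h$ *small* if each component contains at most $K$ occurrences of players. There are finitely many small heaps, and the factors of a small heap are small.

For $1\le r\le K$ and $t\ge2K$, the function $\binom tr$ is positive, and its logarithmic derivative $\sum_{j<r}1/(t-j)$ lies in $[0,1]$. The same is then true of $\Omega$ for each component of a small heap. Thus, for small $h$ and $t\ge 2K$,

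$$\Omega_h(t)>0,\qquad 0\le\frac{d}{dt}\ln\Omega_h(t)\le n. \tag{3}$$

For real $t\ge2K$, define the probability law $Q_t$ on small heaps by

$$Q_t(h)\propto w(h)\,\Omega_h(t).$$

For integer $t$, this is $P_t$ conditioned on being small. By (2), the law $Q_s*Q_t$ conditioned on being small is exactly $Q_{s+t}$.

**Step 2: large components are rare.** Put $J=2K+1$ and $\delta=n2^{-K}$. A *cell* is a pair $(i,s)$ with $1\le s\le2J$, and it has weight $z_i$. Join two cells if their players are equal or adjacent. The weight of a set of cells is the product of their weights.

Since $z_i\le2\alpha_i$, the neighbors of any cell have total weight at most $\rho=4J\kappa$, and all cells together have total weight at most $n\rho$. Our hypothesis gives $e\rho\le12e/70<1/2$. Counting labeled spanning trees, the weights of the connected sets of $k$ cells sum to at most

$$\frac{k^{k-2}}{k!}\,(n\rho)\,\rho^{k-1}\le n(e\rho)^k\le n2^{-k}.$$

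So connected sets of more than $K$ cells have total weight at most $\delta$. As $\alpha_i\le z_i$, a union bound gives

$$d_{TV}(P_t,Q_t)\le\delta\qquad\text{for } t\in\{2K,2K+1\}. \tag{4}$$

Now let $s,t\in[2K,J]$ be real, and draw $a\sim Q_s$ and $b\sim Q_t$ independently. If $ab$ is not small, it has a component $a'b'$ with more than $K$ occurrences. Here $a'$ is a product of some components of $a$, and $b'$ is a product of some components of $b$.

A given small heap $a'$ is a product of components of $a$ with probability at most $w(a')\Omega_{a'}(s)$. This is because deleting those components is an injection into the small heaps, and it divides the unnormalized probability by exactly that factor. The same holds for $b'$. By (3), the probability that $ab$ is not small is therefore at most

$$\sum_{a',b'}w(a')\Omega_{a'}(J)\;w(b')\Omega_{b'}(J),$$

where the sum is over small $a',b'$ whose product is a single component with more than $K$ occurrences.

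Expanding the $\Omega$'s turns this into a sum over pairs of schedules of length $J$. Placed end to end, these pairs give distinct connected sets of more than $K$ cells. The sum is thus at most $\delta$, and by Step 1,

$$d_{TV}(Q_s*Q_t,\;Q_{s+t})\le\delta\qquad\text{for } s,t\in[2K,2K+1]. \tag{5}$$

**Step 3: spreading the extra round.** Put $\theta=1/M$. For $0\le j\le M-1$, let

$$R_j=Q_{2K+\theta}^{*j}*Q_{2K+1-j\theta}*Q_{2K}^{*(M-1-j)}.$$

By (4), $R_0$ is within $M\delta$ of $P_{T+1}$, and $Q_{2K}^{*M}$ is within $M\delta$ of $P_T$. Passing from $R_j$ to $R_{j+1}$ changes two adjacent durations while preserving their sum. By (5), this costs at most $2\delta$. Finally, $R_{M-1}=Q_{2K+\theta}^{*M}$.

It remains to compare $Q_{2K+\theta}^{*M}$ with $Q_{2K}^{*M}$. By (3), the quantity $\xi(h)=\ln\bigl(\Omega_h(2K+\theta)/\Omega_h(2K)\bigr)$ lies in $[0,n\theta]$. Hoeffding's lemma gives

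$$\mathrm{KL}(Q_{2K}\,\|\,Q_{2K+\theta})=\ln\mathbb E_{Q_{2K}}e^{\xi}-\mathbb E_{Q_{2K}}\xi\le(n\theta)^2/8.$$

By Pinsker's inequality, $M$ independent samples from the two laws are at distance at most $n/(4\sqrt M)$, and so are their products. Altogether,

$$d_{TV}(P_T,P_{T+1})\le4M\delta+\frac n{4\sqrt M}\le\frac\epsilon4+\frac\epsilon4 .\qquad∎$$

The two lemmas give our main result.

**Theorem 4** *Let $f$ be any response map, let $0<\epsilon\le1$, and let $K,T$ be as in (1). Suppose $\kappa K\le1/70$. Then the following hold from every start.*

*(a) For finite or interval action sets, $\mathbb E\sum_i\alpha_i|f_i(X_T)-X_{T,i}|\le\epsilon H$.*

*(b) If the action sets are finite and $\epsilon=\alpha/(2H)$, then*

$$\mathbb E\,\tau\le2T=O\!\left(\frac{n^2H^2}{\alpha^2}\log\frac{nH}{\alpha}\right).$$

*For a common probability $\alpha$ and maximum degree $d$, the bound in (b) holds whenever $\alpha(d+1)\log_2(nH)\le c$, where $c>0$ is an absolute constant.*

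*Proof.* Part (a) combines Lemmas 2 and 3. In (b), the sum in (a) is at least $\alpha$ unless $X_T$ is a fixed point. Hence $\Pr(\tau>T)\le1/2$ from every start, and restarting gives $\mathbb E\tau\le2T$.

For the last statement, $1/\alpha\le n/\kappa$ gives $K\le6\log_2(nH)+3\log_2(1/\kappa)+9$. Since $\kappa\le c$, we get $\kappa K\le15c+3c\log_2(1/c)$ for $c\le 1/e$. This is below $1/70$ for small $c$. ∎

In an IDS game of bounded degree, taking $\alpha$ to be a small constant times $1/\log n$ gives a pure NE in $O(n^4\log^3n)$ expected rounds. The theorem also covers subsidized players who are held at full investment, since a constant response is monotone.

Part (a) applies to gradient steps as well. The map $f_i(x)=x_i-\eta\Delta_i(x)$, truncated to $[0,1]$, is a response map for every $\eta>0$. This covers the update rule of [7] when the carriers who apply it are drawn at random as above. It does not cover the fully synchronous experiment of [7].

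### 3.2 General IDS Games

Theorem 4 allows few simultaneous moves when some player has many neighbors. With two actions we can do much better. A player who may move up now has usually had many earlier chances to make the same move, and we can borrow a little probability from each of them.

Throughout this subsection, actions are binary and all players revise with a common probability $\alpha\le1/2$. Put

$$W=\lceil1/\alpha\rceil,\quad r=\lceil\alpha^{-1/2}\rceil,\quad \Lambda=e^{55\alpha^{3/2}n},\quad B=\lceil4\Lambda n^2/\alpha^2\rceil,\quad T=BW.$$

Let $\mathcal P$ be the transition operator of one round, and $\mathcal P^-$ that of a round with $U=\emptyset$. Let $u(x)$ count the players with $f_i(x)>x_i$. Define the nondecreasing functions $g_t(x)=\mathbb E[\,\|X_T\|\mid X_t=x]$.

Lemma 1 with $U=V=\emptyset$ gives $\mathcal P\mathcal P^-g\ge\mathcal P^-\mathcal Pg$ for every nondecreasing $g$. Equivalently, $(\mathcal P-\mathcal P^-)\mathcal Pg\ge\mathcal P(\mathcal P-\mathcal P^-)g$. Since $(\mathcal P-\mathcal P^-)g_T=\alpha u$, iteration yields

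$$(\mathcal P-\mathcal P^-)\,g_{t+1}\ \ge\ \alpha\,\mathcal P^{T-t-1}u\qquad\text{for } t<T. \tag{6}$$

**Lemma 5** *(Borrowing Lemma) Let $t+W\le T$. Conditional on $X_t=x$, let $v(x)$ be the variance of $g_{t+W}(X_{t+W})$, and let $q(x)$ be the probability that $u(X_{T-1})\ge1$. Then*

$$\alpha\bigl(q(x)-\tfrac14\bigr)\le\sqrt{\Lambda\,v(x)}.$$

*Proof.* Number the rounds of the block $s=0,\dots,W-1$. We construct processes $Y_s\le Z_s$ that start at $x$ and share their down sets $D_s$.

Say that player $i$ has a *chance* in round $s$ if $f_i(Y_s)=1$. Her *epochs* begin at round 0 and just after each round in which her down coin succeeds. The first $r$ chances of each epoch are *fresh*. Let $F_s$ be the set of players with a fresh chance in round $s$. This set is known before that round's coins are tossed.

Stop at the first round $\sigma$ in which either of the following occurs.

- *Failure:* $|F_0|+\dots+|F_\sigma|>8rn$.
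- *Success:* failure does not occur, and $|F_\sigma|\le8rn/W$.

One of them occurs by round $W-1$. Failure requires more than $8n$ epochs. The expected number of epochs is $n+\alpha n(W-1)\le2n$, so failure has probability at most $1/4$.

*Before round $\sigma$.* At each fresh chance, $Y$ uses an up coin of probability $\alpha'=1-(1-\alpha)^{1-1/r}$. We also toss an independent *reserve* coin of probability $\gamma=1-(1-\alpha)^{1/r}$. The up coin of $Z$ is the OR of these two, and so has probability $\alpha$. All other up coins are ordinary and shared. Thus $Z$ follows the ordinary dynamics, and $Y_s\le Z_s$.

*In round $\sigma$, on success.* The process $Z$ gets no up permissions. In $Y$, the players in $F_\sigma$ get none, and players without a chance toss ordinary coins, which have no effect. Each remaining player has had $r$ fresh chances in her current epoch, and she uses the OR of those $r$ reserve coins. The reserve coins have not yet affected $Y$. Given the history of $Y$ and its coins, these ORs are therefore independent with probability $\alpha$.

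If such an OR succeeds, the player was set to 1 in $Z$ at an earlier chance in her current epoch. She has had no down permission between then and round $\sigma$. Also $f_i(Z_\sigma)\ge f_i(Y_\sigma)=1$, so $Z_{\sigma+1,i}=1$. Every other coordinate is handled by the monotonicity of $\Phi(\cdot\,;\emptyset,D_\sigma)$. Hence $Y_{\sigma+1}\le Z_{\sigma+1}$.

*All remaining rounds,* including round $\sigma$ on failure, use shared ordinary coins. So $Y_W\le Z_W$.

The process $Z$ is ordinary except for one downward-only round, taken at a stopping time on success. Writing $g=g_{t+W}$, inequality (6) and the Markov property give

$$g_t(x)-\mathbb E\,g(Y_W)\ \ge\ g_t(x)-\mathbb E\,g(Z_W)\ \ge\ \alpha\bigl(q(x)-\tfrac14\bigr). \tag{7}$$

Let $\ell$ be the likelihood ratio of the coins used by $Y$ with respect to ordinary coins, and let $\mathbb E_0$ denote expectation under ordinary coins. We have $\alpha-\alpha'\le\gamma\le\sqrt2\,\alpha/r$, because $-\ln(1-\alpha)\le\sqrt2\,\alpha$. Each coin of probability $\alpha'$ therefore multiplies the conditional second moment of $\ell$ by

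$$1+\frac{(\alpha-\alpha')^2}{\alpha(1-\alpha)}\le1+\frac{4\alpha}{r^2}.$$

Each withheld permission multiplies it by $1/(1-\alpha)$. These factors are known before the corresponding coins are tossed. On every history there are at most $8rn$ of the first kind and $8rn/W$ of the second. Hence

$$\mathbb E_0\,\ell^2\le\exp\bigl(32\alpha n/r+8\sqrt2\,r\alpha^2n\bigr)\le\Lambda .$$

The left side of (7) equals $\mathbb E_0[\ell\cdot(g_t(x)-g(Y_W))]$. By Cauchy–Schwarz it is at most $\sqrt{\Lambda v(x)}$. ∎

**Theorem 6** *For every response map on $\{0,1\}^n$, and in particular for every IDS game, play with a common revision probability $\alpha\le1/2$ satisfies*

$$\mathbb E\,\tau=O\bigl(n^2\alpha^{-3}e^{55\alpha^{3/2}n}\bigr)$$

*from every start. At $\alpha=n^{-2/3}$ this is $O(n^4)$.*

*Proof.* The martingale $g_t(X_t)$ takes values in $[0,n]$, so its total variance is at most $n^2/4$. One of the $B$ blocks therefore has $\mathbb E\,v(X_t)\le n^2/(4B)\le\alpha^2/(16\Lambda)$. Averaging Lemma 5 over $X_t$ for that block gives $\Pr(u(X_{T-1})\ge1)\le1/2$. By restarting, play reaches a profile with $f(x)\le x$ in expected time at most $2T$.

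Any successor $y$ of such a profile satisfies $f(y)\le f(x)\le y\le x$. From then on play only descends. Until it reaches a fixed point, it descends strictly with probability at least $\alpha$ per round. This takes at most $n/\alpha$ further rounds in expectation. ∎

## 4 Lower Bounds

When more players move at once, the population can use the rounds themselves as a clock, and keep upward and downward movements in step for a very long time.

### 4.1 General Supermodular Games

**Theorem 7** *For every even $n\ge12$ there are a start and an $n$-player supermodular game, with $n^2/4+1$ actions per player and unique best responses, such that for every common $\alpha\in(0,1)$,*

$$\mathbb E\,\tau\ge\frac{(1-\alpha)^{3-n/2}}{4n}.$$

*Proof.* Let $L=n/2$ and $m=n^2/4$. Let $\psi(s)$ be the distance from $s$ to $2m\mathbb Z$, which is a triangular wave with values in $[0,m]$. The *phase* of player $j$ at time $t$ is $t+jL$ modulo $2m$. Call her *rising* if her phase is in $(2L,m]$, and *falling* if it is in $(m+2L,2m]$. There are always $n/2-2$ players of each kind.

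Let $G_t$ consist of the profiles $x_j=\psi(t-a_j+jL)$ with *ages* $a_j\in\{0,\dots,L-1\}$, in which at least two rising and two falling players have age 0.

We claim that if $x\in G_t$, $x'\in G_{t'}$ and $t\not\equiv t'\pmod{2m}$, then each profile exceeds the other in at least two coordinates. Exchanging them if necessary, assume $t'=t-k$ with $1\le k\le m$.

- Suppose $k\le L$. Take a player who is rising at $t$, with phase $p$ and age 0 in $x$. Then $x'_j=p-k-a'_j<p=x_j$.
- Suppose $k>L$. Take a player whose phase at $t$ is $p\in(m/2+L,m]$. There are at least two, since $n\ge12$. Then $x'_j\le|p-k-a'_j|<p-L<x_j$.

The identity $\psi(s+m)=m-\psi(s)$ gives two coordinates with the opposite inequality, by the same argument with phases shifted by $m$. This proves the claim.

Now define

$$f_i(x)=\max\{\psi(t+1+iL):\ t\in\mathbb Z,\ \text{some }y\in G_t\text{ has }y_j\le x_j\text{ for all }j\ne i\},$$

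with value 0 if the set is empty. This function is nondecreasing and does not depend on $x_i$. The payoffs $-(x_i-f_i(x))^2$ therefore define a supermodular game whose unique best responses are given by $f$. By the claim, $f_i(x)=\psi(t+1+iL)$ on $G_t$. No profile in $G_t$ is a NE, because a player of age 0 wants to move.

Start at $x_j=\psi(jL)$, with all ages 0. Play passes from $G_t$ to $G_{t+1}$ unless one of the following happens:

- fewer than two of the players rising at $t+1$ revise;
- fewer than two of the players falling at $t+1$ revise;
- some player has been inactive for the last $L$ rounds.

Together these events have probability at most $\pi=2n(1-\alpha)^{n/2-3}$ per round. Thus $\Pr(\tau>t)\ge1-t\pi$, and $\mathbb E\tau\ge1/(2\pi)$. ∎

For odd $d\ge 11$, place this game on $d+1$ players and add isolated players to make $n$ in total. The expected time is then at least $e^{\alpha(d-5)/2}/(4d+4)$. This is superpolynomial in $n$ whenever $\alpha d/\log n\to\infty$. So the condition in Theorem 4 cannot be relaxed by more than a factor of order $\log^2n$.

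### 4.2 IDS Games of Bounded Degree

We use the following result of Marcus, Spielman and Srivastava [10]. For every $d\ge3$ there are infinitely many $d$-regular bipartite graphs whose biadjacency matrix has second singular value at most $2\sqrt{d-1}$.

**Theorem 8** *Let $\alpha\in(0,1)$ be a common revision probability, and let $d\ge1024/\alpha^3$ be odd. For infinitely many $n$, there are a start and an IDS game of degree $d$, with symmetric transfer risks taking a single nonzero value, such that $\mathbb E\,\tau\ge\frac14e^{\alpha^4n/256}$.*

*Proof.* On one of these graphs, put $q_{ji}=1/(2d)$ for neighbors and $q_{ji}=0$ otherwise. Put $p_i=1/4$ and $C_i/L_i=p_i(1-1/(2d))^{d/2}$. Each player's unique best response is to follow the majority of her neighbors.

Suppose a fraction $a$ of one side invests. By the singular value bound, the fractions of investing neighbors seen from the other side have mean squared deviation at most $1/d$ from $a$. So if $|a-\frac12|\ge\alpha/8$, the fraction of the other side whose best response disagrees with the first side's majority is at most $64/(d\alpha^2)\le\alpha/16$.

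Let $y_+=1/(2-\alpha)$ and $y_-=1-y_+$. Both are at least $\alpha/4$ away from $1/2$, and

$$y_+=(1-\alpha)y_-+\alpha,\qquad y_-=(1-\alpha)y_+ .$$

Call a profile *split* if the investing fraction is within $\alpha/8$ of $y_+$ on one side and within $\alpha/8$ of $y_-$ on the other. Split profiles exist because $n/2\ge d$. None is a NE, since most of the low side wants to invest.

After one round from a split profile, each side's expected fraction is within

$$(1-\alpha)\frac{\alpha}{8}+\frac{\alpha^2}{16}=\frac\alpha8-\frac{\alpha^2}{16}$$

of the opposite value $y_\mp$. By Hoeffding's inequality, the new profile is split except with probability at most $4e^{-\alpha^4n/256}$. Starting from a split profile gives the bound. ∎

Two gaps remain. For games with polynomially many actions, we have not determined the behavior when $\alpha d$ lies between $1/\log n$ and $\log n$. For two actions, we do not know whether the exponent $2/3$ in Theorem 6 is optimal.
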